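# Peers Are Worth log N Nats: The Minimax Law of Personalized Risk Forecasting, and a Latent Similarity Gaussian Process That Attains It

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much can a cohort of $N$ patients improve the forecasts for one of them? We give a minimax answer for general model classes and arbitrary heterogeneity, measuring regret against the forecaster that knows the population distribution of risk functions. Our contributions are: (1) a formula for the minimax regret in terms of a *single* patient's record; (2) a sharp transition for independent surveys: if the best per-patient model has regret $\mathcal C$, a cohort reduces it to $(\mathcal C-\log N)_+$, up to explicit error terms; and (3) a proof that a Latent Similarity Gaussian Process (LSGP) with a one-dimensional code collects this gain, which no model of fixed size can do. For first-occurrence events, the exponential cohort requirement disappears.

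## 1 Introduction

Suicide-risk forecasting has traditionally chosen between *nomothetic* models, which pool all patients, and *idiographic* models, which fit each patient alone. Hierarchical models offer a compromise. Yacoby et al. [1], building on [2], argue that all three are inadequate. Their LSGP instead borrows from a patient's latent peers, and helps most on first-occurrence events. Their theory concerns kernel identifiability and the bias of mean-field inference. Three questions behind their proposal remain open.

**How much are peers worth?** In a homogeneous population, $N$ records provide $N$ times as much data. When every patient is different, it is not clear how much they provide.

**When does a cohort become large enough?** One would like to know how many patients are needed to forecast as well as if the population were known.

**Is latent similarity the right way to borrow?** The LSGP contains both extremes, but this does not show that it shares information efficiently between them.

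**Contributions.** We answer all three questions, with no assumption on how risk functions are distributed across patients.

**(A) A Law for the Value of Peers.** Let $\imath$ be the information, in nats, that a record carries about its patient's risk function. The minimax regret per patient is the worst-case mean of $(\imath-\log N)_+$, up to a logarithmic shift (Thm. 1). A model that compresses the cohort into $M$ nats gains at most $\log M+3$ (Prop. 1).

**(B) A Sharp Transition.** With independent surveys, the regret falls linearly in $\log N$ and becomes negligible near $N=e^{\mathcal C}$ (Thm. 2). First-occurrence forecasting needs only a dimension-free multiple of the cohort that a homogeneous population would need (Thm. 3).

**(C) An Optimal LSGP.** The exact posterior of an explicit LSGP improves on its idiographic Gaussian process (GP) by the largest amount possible (Thm. 4). With the linear input kernel used in [1], it is minimax up to lower-order terms (Cor. 1).

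**Impact Relative to Related Work.** The results bear on three areas (details in Apx. A). *(i) Clinical forecasting:* they give an optimality guarantee for similarity-based borrowing. *(ii) Empirical Bayes and meta-learning:* sharp regret bounds are known for specific likelihoods [3, 4], whereas our law applies to any likelihood. *(iii) Information theory:* the law extends the redundancy of large alphabets [5] to arbitrary mixture families.

## 2 MODEL CLASS

**Notation.** Logarithms are natural, $\mathrm{KL}$ is relative entropy, and $I$ is mutual information. A patient's *record* $D=(x_t,y_t)_{t\le\tau}$ consists of $\tau\le k$ surveys $x_t$ with labels $y_t\in\{0,1\}$. A *population* is any probability law $G$ on a class $\mathcal F$ of risk functions.

**Model.** Independently for each patient $n\le N$:

- **(A)** A risk function $f_n\sim G$ is drawn.
- **(B)** A fixed mechanism produces the next survey or ends the record. It may depend on the patient's earlier surveys and labels, but not otherwise on $f_n$.
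- **(C)** The label is $y_t\sim\mathrm{Bernoulli}(\mathrm{sigmoid}(b+f_n(x_t)))$, for a fixed offset $b$.

Step (B) allows autocorrelation, unequal response rates and dropout. A latent-code model $f_n=F(\cdot,z_n)$ with i.i.d. codes has this form, given $F$.

Write $P_f$ for the density of a record and $P_G=\int P_f\,dG(f)$. Sec. 3 uses only that the $P_f$ are jointly measurable densities on a Polish space, so it applies to other likelihoods as well.

**Goal.** A forecaster predicts each label from everything observed so far, including earlier patients. The *oracle* knows $G$ and applies Bayes' rule to the patient's own history. The *regret* is the forecaster's expected total log-loss minus the oracle's.

A forecaster and the survey mechanism together define a law $Q$ on $N$ records. By the chain rule, the regret is $\mathrm{KL}(P_G^{\otimes N}\|Q)$. Conversely, the label conditionals of any $Q$ have at most this regret. The minimax regret per patient is therefore

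$$r(N):=\frac1N\inf_Q\sup_G\mathrm{KL}(P_G^{\otimes N}\|Q).$$

We use the redundancy–capacity theorem [6]: for a measurable family $(P_\theta)$ of laws on a Polish space, $\inf_Q\sup_\theta\mathrm{KL}(P_\theta\|Q)$ equals the supremum over priors of the mutual information between $\theta$ and the observation.

**Definition 1.** The *nomothetic regret* of $n$ patients who share one risk function is

$$\mathcal C_n:=\inf_Q\sup_{f\in\mathcal F}\mathrm{KL}(P_f^{\otimes n}\|Q)=\sup_\pi I(f;D_1,\dots,D_n),$$

where $\pi$ ranges over priors on $\mathcal F$. The *idiographic regret* is $\mathcal C:=\mathcal C_1$. The *pooled cohort size* is $n_\varepsilon:=\min\{n\ge1:\mathcal C_n\le\varepsilon n\}$.

By convexity, $\mathcal C=r(1)$ is the best worst-case regret of a forecaster that ignores peers. Also, $\mathcal C_N/N\le r(N)\le\mathcal C$.

**Definition 2.** The *information density* under a prior $\pi$ is $\imath_\pi:=\log[P_f(D)/P_\pi(D)]$, where $f\sim\pi$ and $D\sim P_f$. The *information profile* is

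$$\Phi_\pi(s):=\mathbb E(\imath_\pi-s)_+,\qquad\Phi(s):=\sup_\pi\Phi_\pi(s).$$

The profile involves only one patient. It is non-increasing and 1-Lipschitz, and $\Phi(s)\ge(\mathcal C-s)_+$ by Jensen's inequality.

## 3 THE VALUE OF PEERS

Our main result says that peers supply the first $\log N$ nats of a patient's information, and in the worst case no more.

**Theorem 1 (Proof in Apx. B).** **Suppose** $\mathcal C<\infty$. For $\varepsilon\in(0,1]$, let $w:=\log\frac{\mathcal C+2}{\varepsilon}$. **Then**:

**(a)** For every $N\ge1$,

$$\Phi(\log N+w+1)-\varepsilon\;\le\;r(N)\;\le\;\Phi(\log N-\log n_\varepsilon-6w)+5\varepsilon.$$

**(b)** In particular, $|r(N)-\Phi(\log N)|\le\log n_1+6\log(\mathcal C+2)+5$.

**(c)** And $r(N)\to0$ **if and only if** $\mathcal C_n/n\to0$ and $\Phi(s)\to0$ as $n,s\to\infty$.

The upper bounds are vacuous if the pooled cohort size is infinite. Some dependence on it is unavoidable, because $r(N)\le\varepsilon$ forces $N\ge n_\varepsilon$. For the linear and smooth classes of Sec. 6, $n_1$ is at most polynomial in $\mathcal C$. Part (b) then determines a curve of height $\mathcal C$ to within $O(\log\mathcal C)$, uniformly in $N$.

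**Why the Logarithm Appears.** Among random draws from the population, a record of information $\imath$ needs about $e^{\imath}$ draws before one of them explains it. Call such a draw a *precedent*. A cohort can afford to learn about $N/n_\varepsilon$ precedents, which cover the records with $\imath$ below roughly $\log N$. The other patients are forecast idiographically. But the oracle itself spends about $\log N$ nats or more on identifying each of them, and this amount is subtracted from the regret.

**Precedents Cannot Be Compressed Away.** The same lower bound limits every model of bounded size.

**Proposition 1 (Proof in Apx. B.2).** **Suppose** $\mathcal C<\infty$, and a forecaster sees its training cohort only through a summary taking at most $e^M$ values, where $M\ge1$. **Then**, however large the cohort, there is a population on which its regret for a new patient is at least $\mathcal C-\log M-3$.

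For example, a nomothetic or hierarchical model with $p$ parameters of 64 bits improves on the idiographic worst case by at most $\log(64p)+3$ nats. The same is true of a sparse GP stored in $p$ numbers.

## 4 THE END OF THE IDIOGRAPHIC REGIME

When surveys are independent, the profile is essentially determined by the single number $\mathcal C$.

**Theorem 2 (Proof in Apx. C.1).** **Suppose**:

**(i)** Each record has $k$ surveys, each drawn independently of the past; and

**(ii)** $\|f\|_\infty\le L$ for all $f\in\mathcal F$.

**Then**, for a constant $c_L$ depending only on $L$:

**(a)** For every $N$,

$$\big|r(N)-(\mathcal C-\log N)_+\big|\le\log n_1+c_L\sqrt{\mathcal C+1}.$$

**(b)** With $\varepsilon$ and $w$ as in Thm. 1, $r(N)\le6\varepsilon$ whenever

$$\log N\ge\mathcal C+\log n_\varepsilon+c_L\big(\sqrt{\mathcal Cw}+w\big).$$

**The Transition Is Sharp.** Consider a sequence of such problems with $L$ fixed, $\mathcal C\to\infty$, and $\log n_\varepsilon=o(\mathcal C)$ for every $\varepsilon$. Let $\log N/\mathcal C\to a$. If $a<1$, then $r(N)=(1-a+o(1))\,\mathcal C$. If $a>1$, then $r(N)\to0$.

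The proof shows that the upper tail of $\imath_\pi$ beyond $\mathcal C$ has scale $\sqrt{\mathcal C+1}$. Standard bounded-difference inequalities give the scale $\sqrt k$, which can be far larger than $\mathcal C$ itself.

**Unequal Response Rates Require the Full Profile.** Suppose each patient, with probability $1/2$, answers no surveys. This halves both $\mathcal C$ and $\Phi(s)$ for $s\ge0$. The transition does not move, so it now lies at twice the new idiographic regret. Thm. 1 covers this case.

**First Occurrences Escape the Exponential Cost.** To forecast first events only, we stop each record at its first positive label.

**Theorem 3 (Proof in Apx. C.2).** **Suppose** $b\le0$, $\|f\|_\infty\le L$ on $\mathcal F$, and records end no later than their first event. **Then**, for every survey mechanism and $\varepsilon\in(0,1]$,

$$r(N)\le6\varepsilon\quad\text{whenever}\quad N\ge(2/\varepsilon)^{c_L}\,n_\varepsilon.$$

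The multiplier does not depend on the number of features, the richness of $\mathcal F$, the base rate or the length of follow-up.

## 5 AN OPTIMAL LSGP

An LSGP [1] draws codes $z_n\sim\mathcal N(0,\mathbb I_{D_z})$ and sets $f_n=F(\cdot,z_n)$, where $F$ is a centered GP with a Similarity Kernel. We take $D_z=1$, unit amplitude and unit importance:

$$K\big((x,z),(x',z')\big)=K^x(x,x')\,\rho\big(\varphi(z)-\varphi(z')\big),\qquad\rho(v)=(1-|v|)_+.\tag{1}$$

The warp $\varphi$ is continuous and strictly increasing. Let $\pi=\mathcal{GP}(0,K^x)$ be the idiographic prior, assumed to have continuous paths on a compact survey space. Then

$$\ell:=\log\frac{P_f(D)}{P_\pi(D)}$$

is the excess log-loss of the idiographic GP over the patient's true risk function $f$.

**Theorem 4 (Proof in Apx. D.1).** Fix $L,m\ge1$, $\varepsilon\in(0,1]$ and $N\ge m/\varepsilon$. Set

$$\psi(f):=-\log\pi\Big\{g:\|g-f\|_\infty\le\frac{\varepsilon}{4kL}\Big\},\qquad w':=\log\frac{m+4}{\varepsilon},\qquad s_N:=\log N-6w'.$$

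There is an explicit warp, depending only on $(N,k,L,m,\varepsilon)$, with the following property. **Suppose**:

**(i)** $K^x(x,x)\le L^2$ for all $x$; and

**(ii)** $G$ is a population of continuous functions with $\mathbb E_G\|f\|_\infty\le L$ and $\mathbb E_G\psi(f)\le m$.

**Then**:

**(a)** With $f\sim G$ and $D\sim P_f$, the regret per patient of the LSGP's exact posterior predictive is at most

$$\mathbb E\big[(\ell-s_N)_+\mathbf 1\{\imath_G>s_N\}\big]+4\varepsilon.\tag{2}$$

This also holds for random $G$, with (ii) and the conclusion averaged over $G$.

**(b)** The bound is optimal. If $\pi$ itself satisfies (ii), then on every random population with mean $\pi$, the LSGP's expected regret per patient is at most $\Phi_\pi(\log N-6w')+4\varepsilon$. On one such population, that of *every* forecaster is at least $\Phi_\pi(\log N+w'+1)-\varepsilon$.

**The Warp Combines Both Regimes.** Our warp is a staircase followed by a steep ramp. Patients on the same step have trend similarity near 1, so each step holds a precedent. Patients on the ramp are mostly uncorrelated with all others and are forecast idiographically. The posterior decides where each patient belongs.

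## 6 RESULTS: THREE EXAMPLES

**Result 6.1: Linear Risk Requires About $k^{d/2}$ Patients, and the LSGP Needs No More.**

**Corollary 1 (Proof in Apx. D.2).** **Suppose** $\mathcal F=\{x\mapsto\theta^\top x:\|\theta\|\le L\}$, and the $k$ surveys are i.i.d. in the unit ball of $\mathbb R^d$ with $\mathbb E[xx^\top]$ nonsingular. Fix $d$, $b$, $L\ge1$ and the survey law. **Then**, as $k\to\infty$, uniformly in $N$,

$$r(N)=\Big(\frac d2\log k-\log N\Big)_++O(\log\log k).$$

The LSGP with $K^x(x,x')=x^\top x'$ attains this once $N$ exceeds a constant multiple of $\log k$.

**Result 6.2: Smooth Nonlinear Risk Requires a Stretched-Exponential Cohort.** For a $\beta$-Hölder ball on $[0,1]^d$, with i.i.d. uniform surveys and fixed $b$, one has $\mathcal C_n\asymp(nk)^{d/(2\beta+d)}$ [7, 8]. Hence $\log n_\varepsilon=O(\log\mathcal C)$ for fixed $\varepsilon$. By Thm. 2, the transition lies at

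$$\log N=(1+o(1))\,\mathcal C\asymp k^{d/(2\beta+d)}.$$

**Result 6.3: Low-Dimensional Similarity Is Exploited Automatically.** Suppose $f_n=F(\cdot,z_n)$, where $z_n$ is uniform on $[0,1]^q$ and $\|F(\cdot,z)-F(\cdot,z')\|_\infty\le\|z-z'\|_\infty$. Codes within $1/k$ of $z_n$ have probability at least $k^{-q}$ and change the log-likelihood by at most 1. Thus $\imath_G\le q\log k+1$.

Under the hypotheses of Thm. 4, the indicator in Eq. 2 then vanishes once

$$N\ge e\,k^q\big((m+4)/\varepsilon\big)^6,$$

and the regret per patient is at most $4\varepsilon$. The LSGP still uses a one-dimensional code and is not told $q$.

## 7 LIMITATIONS & FUTURE WORK

**Computation.** Thm. 4 concerns the exact posterior. We do not show that a variational approximation attains it. By Prop. 1, an approximation that does so must grow with the cohort.

**Finite Cohorts.** The shifts in Thms. 1 and 4 are not optimized and can exceed $\log N$ at current study sizes. The lower bounds are worst-case, and real populations may be much easier, as in Result 6.3.

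**Loss and Labels.** We study log-loss, whereas [1] emphasizes per-patient average precision. Thms. 2–4 share that paper's assumption of conditionally independent labels, which overlapping forecast windows violate. Thm. 1 does not need it.

# APPENDIX

## A RELATED WORK

**Empirical Bayes and Meta-Learning.** Competing with the oracle that knows $G$ is Robbins' formulation [9]. Sharp or nearly sharp squared-error regrets are known for Poisson and normal means [3], and hierarchical Bayes nearly attains them in the Poisson case [4]. Baxter [10] studies the information cost of learning a prior from many tasks, with asymptotics for parametric families of priors. Wakayama and Suzuki [11] bound the gap to the oracle under a smoothness assumption on the oracle itself. Raventós et al. [12] observe a task-diversity threshold in transformers, against a different benchmark.

General entropy methods [7, 8] require the entropy of the whole mixture family. Thm. 1 replaces that quantity with a single-patient one. We know of no earlier formula of this kind for general likelihoods.

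**Large Alphabets and Soft Covering.** If a record reveals $f$ exactly and $|\mathcal F|=A$, our problem is universal coding over $A$ symbols. The redundancy per symbol is then about $\log(A/N)$ for $N\ll A$ [5]. This is the closest precedent for our law.

The truncation in Lem. 1 is the classical soft-covering argument [13], also used in importance sampling [14]. Expressions of the form "information minus rate" occur in resolvability [15], and logarithmic ceilings occur in contrastive information bounds [16]. In resolvability the target law is known. Here it is unknown, and the additional step is to charge the cost of learning the codebook to the nomothetic regret.

**Other Ingredients.** Lem. 3 applies the entropy method [18] to Sibson's information [17]. Prop. 1 is in the spirit of memorization lower bounds [19]. Using a GP with a one-dimensional latent input as a flexible mixing distribution goes back at least to [20]. The value $\frac d2\log k+O(1)$ of a parametric capacity is classical [21].

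## B THEORY FOR THE VALUE OF PEERS

### B.1 Covering a Population by Precedents

**Lemma 1.** Fix a population $G$, a density $Q$, an integer $J\ge1$, and reals $\delta>0$, $a\ge0$. Let $s=\log(J\delta^2)$. Draw $f^1,\dots,f^J$ independently from $G$, and set

$$\widehat P=\frac1J\sum_jP_{f^j},\qquad R=(P_G-\widehat P)_+.$$

Then, with $f\sim G$ and $D\sim P_f$ on the right,

$$\mathbb E\int R\Big(\log\frac RQ+a\Big)\le\mathbb E\Big[\Big(\log\frac{P_f(D)}{Q(D)}-s+a\Big)_+\mathbf 1\{\imath_G>s\}\Big]+\delta\big(\mathrm{KL}(P_G\|Q)+1+a\big).$$

*Proof.* Fix a record and suppress it from the notation. Let

$$H=\int P_f\mathbf 1\{P_f>e^sP_G\}\,dG(f),\qquad X_j=P_{f^j}\mathbf 1\{P_{f^j}\le e^sP_G\}.$$

The $X_j$ are i.i.d., with mean $P_G-H$ and second moment at most $e^sP_G^2$. Their average $\bar X$ satisfies $\bar X\le\widehat P$ and has standard deviation at most $\delta P_G$. Therefore

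$$\mathbb ER\le H+\mathbb E(\mathbb E\bar X-\bar X)_+\le H+\delta P_G.$$

Since $R\le P_G$, the left side of the lemma is at most

$$\int(H+\delta P_G)\Big(\log\frac{P_G}Q+a\Big)_+.$$

In the part containing $H$, substitute $\log(P_G/Q)=\log(P_f/Q)-\imath_G$ and use $\imath_G>s$. This gives the first term. For the second, the negative part of $\log(P_G/Q)$ is at most $Q/P_G$, so its mean under $P_G$ is at most 1. ∎

### B.2 The Lower Bounds

**Lemma 2.** Let $A=(f^1,\dots,f^J)$ be i.i.d. from a prior $\pi$ with $\mathbb E\imath_\pi<\infty$, and let $G_A$ be their empirical law. Let $T$ be any random variable, possibly dependent on $A$. For any law $Q_T$ on records determined by $T$,

$$\mathbb E\,\mathrm{KL}(P_{G_A}\|Q_T)\ge\Phi_\pi(\log J+1)-\frac{I(A;T)}J.$$

*Proof.* Draw $U$ uniformly from $\{1,\dots,J\}$, independently of $(A,T)$, and then draw $D\sim P_{f^U}$. The best $Q_T$ is the conditional law of $D$ given $T$. Since $T\to A\to D$ is a Markov chain, the left side is at least

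$$I(A;D\mid T)=I(A;D)-I(T;D).$$

By data processing and the independence of the atoms,

$$I(T;D)\le I(T;U,f^U)=\frac1J\sum_jI(T;f^j)\le\frac{I(T;A)}J.$$

It remains to bound $I(A;D)$. The marginal law of $D$ is $P_\pi$. Put $W=P_{G_A}/P_\pi$, and note that $W\log W-W+1\ge W(\log W-1)_+$. Thus

$$I(A;D)=\mathbb E\int P_\pi\,(W\log W-W+1)\ge\mathbb E\big(\log W(D)-1\big)_+.$$

Finally, $W(D)\ge P_{f^U}(D)/(JP_\pi(D))$ and $f^U\sim\pi$. The last expectation is therefore at least $\Phi_\pi(\log J+1)$. ∎

*Proof of the lower bound in Thm. 1(a).* Fix $\pi$ and $Q$, and use the random population $G_A$ with

$$J=\lceil N(\mathcal C+1)/\varepsilon\rceil\le Ne^w.$$

By the chain rule, the expected regret is $\sum_n\mathbb E\,\mathrm{KL}(P_{G_A}\|Q(\cdot\mid D_{<n}))$. Records are independent given $A$, so

$$I(A;D_{<n})\le N\,I(A;D_1)\le N\,\mathbb E\imath_\pi\le N\mathcal C.$$

Lem. 2 with $T=D_{<n}$ bounds each summand below by $\Phi_\pi(\log N+w+1)-\varepsilon$. The supremum over populations is at least this average. Now take the supremum over $\pi$. ∎

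*Proof of Prop. 1.* Let $T$ be the summary, so $I(A;T)\le M$. Apply Lem. 2 with $J=\lceil M\rceil\le2M$. Taking the supremum over $\pi$, the worst-case regret is at least $\Phi(\log(2M)+1)-1$, which exceeds $\mathcal C-\log M-3$. ∎

### B.3 The Upper Bound

*Proof of the upper bound in Thm. 1(a).* If $N<n_\varepsilon$, the argument of $\Phi$ is negative, and the claim follows from $r(N)\le\mathcal C\le\Phi(0)$. Otherwise, let

$$J=\lfloor N/n_\varepsilon\rfloor\ge N/(2n_\varepsilon).$$

By the redundancy–capacity theorem, it suffices to bound $I(G;D_{1:N})/N$ for an arbitrary random population $G$. Let $\pi=\mathbb EG$ be its mean.

**Part 1: Generate the cohort through precedents.** Given $G$, draw $A=(f^1,\dots,f^J)$ and define $\widehat P$ and $R$ as in Lem. 1. Let $\Theta=(G,A)$ and $u=\int R$. Independently for each patient $n$:

1. Draw a uniform index $U_n$ and a candidate record $D'_n\sim P_{f^{U_n}}$.
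2. With probability $\min(1,P_G/\widehat P)(D'_n)$, accept: set $D_n=D'_n$ and $O_n=*$.
3. Otherwise, draw $D_n$ from $R/u$ and set $O_n=D_n$.

Given $\Theta$, the rejection probability is $u$, and the $D_n$ are i.i.d. with density $\min(P_G,\widehat P)+R=P_G$. So $(G,D_{1:N})$ has the correct joint law. Since $D_n$ is a function of $(D'_n,O_n)$,

$$I(G;D_{1:N})\le I(\Theta;D'_{1:N})+I(\Theta;O_{1:N}\mid D'_{1:N}).\tag{3}$$

**Part 2: The candidates cost only nomothetic regret.** The indices $U_{1:N}$ are independent of $\Theta$. They split the candidates into groups of sizes $N_j$. Given the indices and $\Theta$, the groups are independent, and group $j$ depends only on $f^j$. Hence

$$I(\Theta;D'_{1:N})\le I(\Theta;D'_{1:N}\mid U_{1:N})\le\mathbb E\sum_j\mathcal C_{N_j},$$

where $\mathcal C_0=0$. The sequence $\mathcal C_n$ is non-decreasing and subadditive, so

$$\mathcal C_n\le\lceil n/n_\varepsilon\rceil\,\mathcal C_{n_\varepsilon}\le\varepsilon(n+n_\varepsilon).$$

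The first term of Eq. 3 is therefore at most $\varepsilon(N+Jn_\varepsilon)\le2\varepsilon N$.

**Part 3: Bound the cost of replacements.** Let the reference law $\nu$ give mass $e^{-\varepsilon}$ to $*$ and distribute the rest as $P_\pi$. The $O_n$ are independent given $(\Theta,D'_{1:N})$. So the second term of Eq. 3 is at most

$$N\,\mathbb E\,\mathrm{KL}\big(\mathrm{law}(O_1\mid\Theta,D'_1)\,\|\,\nu\big).$$

Let $p$ be the rejection probability given $(\Theta,D'_1)$. Since $1-e^{-\varepsilon}\ge\varepsilon/2$, the divergence satisfies

$$(1-p)\log\frac{1-p}{e^{-\varepsilon}}+p\log\frac p{1-e^{-\varepsilon}}+p\,\mathrm{KL}\Big(\frac Ru\Big\|P_\pi\Big)\le\varepsilon+p\log\frac2\varepsilon+p\,\mathrm{KL}\Big(\frac Ru\Big\|P_\pi\Big).$$

Averaging over $D'_1$ replaces $p$ by $u$. Using $u\log(1/u)\le u\log(1/\varepsilon)+\varepsilon$, the result is at most

$$2\varepsilon+\int R\Big(\log\frac R{P_\pi}+a\Big),\qquad a:=\log\frac2{\varepsilon^2}.$$

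**Part 4: Average over the population.** Apply Lem. 1 with $Q=P_\pi$ and $\delta=\varepsilon^2/(\mathcal C+2)$, and drop the indicator. After averaging over $G$, we have $f\sim\pi$. The first term of Lem. 1 is then at most $\Phi_\pi(s-a)$.

By convexity, $\mathbb E\,\mathrm{KL}(P_G\|P_\pi)\le\mathbb E\imath_\pi\le\mathcal C$. Since $1+a\le2/\varepsilon$, the second term is at most $\varepsilon$. Altogether,

$$\frac1NI(G;D_{1:N})\le\Phi(s-a)+5\varepsilon.$$

The claim follows because

$$s-a\ge\log\frac{N\varepsilon^6}{4n_\varepsilon(\mathcal C+2)^2}\ge\log N-\log n_\varepsilon-6w.\qquad∎$$

*Proof of Thm. 1(b, c).* For (b), take $\varepsilon=1$ and use that $\Phi$ is 1-Lipschitz.

For (c), if $\mathcal C_n/n\to0$ and $\Phi\to0$, then every $n_\varepsilon$ is finite, and (a) gives $\limsup_Nr(N)\le5\varepsilon$ for every $\varepsilon$. Conversely, if $r(N)\to0$, then $\mathcal C_N/N\le r(N)\to0$, and the lower bound gives $\lim_s\Phi(s)\le\varepsilon$ for every $\varepsilon$. ∎

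## C THEORY FOR THE TRANSITION

### C.1 Independent Surveys

Write $D=(Z_1,\dots,Z_k)$ with $Z_t=(x_t,y_t)$, so that $P_f=\prod_tP_f^t$. The logistic log-likelihood is 1-Lipschitz in the logit. Hence $P_f^t/P_g^t\le B:=e^{2L}$ for all $f,g\in\mathcal F$.

For $\alpha\in(0,1]$, define

$$h(D)=\Big(\int P_f(D)^{1+\alpha}d\pi(f)\Big)^{\frac1{1+\alpha}},\qquad Q_{\alpha,\pi}=\frac h{\int h},\qquad S_\alpha(\pi)=\frac{1+\alpha}\alpha\log\int h.$$

The quantity $S_\alpha(\pi)\ge0$ is Sibson's information of order $1+\alpha$ [17]. Direct substitution gives

$$\mathbb E_{f\sim\pi,\,D\sim P_f}\big[(P_f/Q_{\alpha,\pi})^\alpha\big]=e^{\alpha S_\alpha(\pi)}.\tag{4}$$

The next lemma bounds it by the idiographic regret, with no dependence on $k$.

**Lemma 3.** If $0<\alpha\le\alpha_0:=1/(8B^6)$, then $\sup_\pi S_\alpha(\pi)\le(1+8B^6\alpha)\,\mathcal C$.

*Proof.* Fix $\pi$. Let $Q=Q_{\alpha,\pi}$ and $\xi=\log[P_f(D)/Q(D)]$. Define the tilted law

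$$\mu(df,dD)=\pi(df)\,P_f(D)\,e^{\alpha\xi-\alpha S_\alpha(\pi)}\,dD.$$

It is a probability law by Eq. 4, and integrating out $f$ shows that its $D$-marginal is $Q$. Its divergence from the untilted law is $\alpha(\mathbb E_\mu\xi-S_\alpha(\pi))$, so

$$\mathbb E_\mu\xi\ge S_\alpha(\pi).\tag{5}$$

Let $\pi'$ be its $f$-marginal, and let $\kappa=\mathbb E_{f\sim\pi'}\mathrm{KL}(\mu(\cdot\mid f)\|P_f)$.

**Part 1: The tilt is small, $\kappa\le B^6\alpha^2\,\mathbb E_\mu\xi$.** Fix $t$, $f$ and the other coordinates $Z_{-t}$. Put

$$\Delta_t(z)=\log\frac{P_f^t(z)}{Q(z\mid Z_{-t})}.$$

The conditional $Q(\cdot\mid Z_{-t})$ is a normalized, weighted power mean of the densities $P_g^t$. Both the power mean divided by $P_f^t$ and its normalizer lie in $[1/B,B]$. So $|\Delta_t|\le2\log B$.

For $a\in[0,\alpha]$, let $\nu_a\propto P_f^te^{a\Delta_t}$. Then $\nu_0=P_f^t$, $\nu_\alpha=\mu(\cdot\mid f,Z_{-t})$, and $\nu_a\le B^4\nu_0$. With $v=\mathbb E_{\nu_0}\Delta_t^2$,

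$$\mathrm{KL}(\nu_\alpha\|\nu_0)=\int_0^\alpha a\,\mathrm{Var}_{\nu_a}(\Delta_t)\,da\le\tfrac12B^4\alpha^2v.$$

Tilting increases the mean, and $\mathbb E_{\nu_0}e^{-\Delta_t}=1$. By Taylor's theorem,

$$\mathbb E_{\nu_\alpha}\Delta_t\ge\mathbb E_{\nu_0}\big[\Delta_t+e^{-\Delta_t}-1\big]\ge\frac v{2B^2}.$$

Thus $\mathrm{KL}(\nu_\alpha\|\nu_0)\le B^6\alpha^2\,\mathbb E_{\nu_\alpha}\Delta_t$.

Han's inequality [18, Ch. 4] states that the divergence of a law from a product law is at most the sum of the expected divergences of its full conditionals from the corresponding factors. Applying it given $f$ yields

$$\kappa\le B^6\alpha^2\sum_t\mathbb E_\mu\Delta_t(Z_t).$$

Since $D\sim Q$ under $\mu$, we have $\mathbb E_\mu\log Q(Z_t\mid Z_{-t})\ge\mathbb E_\mu\log Q(Z_t\mid Z_{<t})$. Summing over $t$ gives $\sum_t\mathbb E_\mu\Delta_t(Z_t)\le\mathbb E_\mu\xi$, which proves the claim.

**Part 2: Halve the order.** Let $Q'=Q_{\alpha/2,\pi'}$. Apply Jensen's inequality under $\mu$ to Eq. 4 at $(\alpha/2,\pi')$:

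$$\frac\alpha2S_{\alpha/2}(\pi')\ge\frac\alpha2\,\mathbb E_\mu\log\frac{P_f}{Q'}-\kappa\ge\frac\alpha2\,\mathbb E_\mu\xi-\kappa.$$

The second step uses $\mathrm{KL}(Q\|Q')\ge0$. By Part 1 and Eq. 5,

$$S_{\alpha/2}(\pi')\ge(1-2B^6\alpha)\,S_\alpha(\pi).$$

**Part 3: Iterate.** Write $S^*_\alpha=\sup_\pi S_\alpha(\pi)$. Repeating Part 2 gives, for every $i\ge1$,

$$S^*_{\alpha/2^i}\ge\prod_{j<i}(1-2B^6\alpha2^{-j})\,S^*_\alpha\ge(1-4B^6\alpha)\,S^*_\alpha.$$

For any order $a\in(0,1]$, Jensen's inequality under $P_\pi$ gives $S_a(\pi)\le a^{-1}\log\mathbb Ee^{a\imath_\pi}$. Since $|\imath_\pi|\le k\log B$, Hoeffding's lemma bounds this by $\mathcal C+a(k\log B)^2/2$.

Letting $i\to\infty$ gives $(1-4B^6\alpha)S^*_\alpha\le\mathcal C$. The lemma follows because $4B^6\alpha\le1/2$. ∎

*Proof of Thm. 2.* For each record, Markov's inequality gives $\pi\{f:P_f>e^sP_\pi\}\le e^{-s}$. By Hölder's inequality,

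$$\Pr(\imath_\pi>s)\le e^{-\frac{\alpha s}{1+\alpha}}\int h=\exp\Big(-\frac\alpha{1+\alpha}\big(s-S_\alpha(\pi)\big)\Big).$$

Integrating this tail and using Lem. 3, for $\alpha\le\alpha_0$ and $t\ge0$,

$$\Phi\big((1+8B^6\alpha)\,\mathcal C+t\big)\le\frac2\alpha e^{-\alpha t/2}.\tag{6}$$

For (a), take $\alpha=\alpha_0/\sqrt{\mathcal C+1}$ and $t=0$. Since $\Phi$ is non-increasing and 1-Lipschitz, for all $s$,

$$0\le\Phi(s)-(\mathcal C-s)_+\le c_L\sqrt{\mathcal C+1}.$$

Combine this with Thm. 1(b), enlarging $c_L$.

For (b), take $\alpha=\alpha_0\sqrt{w/(\mathcal C+w)}$ and $t=\frac2\alpha\log\frac2{\alpha\varepsilon}$. The right side of Eq. 6 is then $\varepsilon$. Since $w\ge\log2$, we have $\log\frac2{\alpha\varepsilon}\le c_Lw$. Hence $8B^6\alpha\,\mathcal C+t\le c_L(\sqrt{\mathcal Cw}+w)$, after enlarging $c_L$. Thm. 1(a) finishes the proof. ∎

### C.2 First Occurrences

*Proof of Thm. 3.* Let $\lambda=e^b\le1$, and fix $f,g\in\mathcal F$. A record contains at most one event, which contributes at most $2L$ to $\log(P_f/P_g)$. Each non-event contributes at most $\log(1+\lambda e^L)\le\lambda e^L$. The survey mechanism cancels in the ratio. Therefore, for every $\pi$,

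$$\imath_\pi\le2L+e^L\lambda\tau.$$

Whatever the past, each survey ends in an event with probability at least $\lambda e^{-L}/2$. So $\Pr(\lambda\tau>t)\le e\cdot\exp(-e^{-L}t/2)$.

It follows that $\Phi(s)\le c_Le^{-s/c_L}$ for $s\ge0$. In particular, $\mathcal C\le\Phi(0)\le c_L$. Both $w$ and the level at which $\Phi$ drops below $\varepsilon$ are thus at most a multiple of $\log(2/\varepsilon)$ depending only on $L$. Apply Thm. 1(a). ∎

## D THEORY FOR THE LSGP

### D.1 Proof That the LSGP Attains the Law

*Proof of Thm. 4.* Set

$$\eta=\frac\varepsilon{4kL},\qquad J=\Big\lfloor\frac{\varepsilon N}m\Big\rfloor\ge\frac{\varepsilon N}{2m},\qquad V=4(J+N+1).$$

**Part 1: The warp.** Call $[2j,2j+\eta^2]$, for $1\le j\le J$, the *steps*. Call $(2J+2,V)$ the *ramp*. Consider the law that is uniform on the steps with probability $e^{-\varepsilon}$, and uniform on $(0,V)$ otherwise.

Its density is positive on $(0,V)$. The increasing map $\varphi$ that transports $\mathcal N(0,1)$ to it is therefore continuous and strictly increasing, and Eq. 1 is a Similarity Kernel. From now on, index $F$ by $v=\varphi(z)$.

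**Part 2: A lower bound on the marginal likelihood.** Fix any continuous $f^1,\dots,f^J$. Define

$$e_j=k\eta\big(1+2L+\|f^j\|_\infty\big),\qquad\widetilde P=\frac1J\sum_je^{-e_j}P_{f^j}.$$

We claim that the LSGP's marginal density satisfies

$$Q^{\mathrm{LSGP}}(D_{1:N})\ge e^{-\sum_j\psi(f^j)}\prod_{n=1}^N\Big(e^{-\varepsilon}\widetilde P(D_n)+\frac\varepsilon4P_\pi(D_n)\Big).\tag{7}$$

Assign each patient to a step or to the ramp. Keep only code configurations that follow this assignment and place the ramp patients at mutual distance at least 1.

A given step has probability at least $e^{-\varepsilon}/J$. Each successive ramp patient has available length at least $V-(2J+2)-2N=V/2$, and hence probability at least $\varepsilon/4$.

Given such codes, the functions of the ramp patients are independent draws from $\pi$. They are also independent of $F$ on the steps, because $\rho$ vanishes at distances of 1 or more. Each ramp patient thus contributes a factor $P_\pi(D_n)$.

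The anchors $F(\cdot,2j)$ are likewise independent draws from $\pi$. Restrict to the event that $\|F(\cdot,2j)-f^j\|_\infty\le\eta$ for all $j$. This event has probability $e^{-\sum_j\psi(f^j)}$.

For $v$ on step $j$, let $\rho=\rho(v-2j)\ge1-\eta^2$. Given the anchors, $F(x,v)$ is Gaussian with mean $\rho F(x,2j)$ and variance at most $2\eta^2L^2$. On the event above,

$$\mathbb E\big[|F(x,v)-f^j(x)|\;\big|\;\text{anchors}\big]\le\eta+\eta^2\|f^j\|_\infty+2\eta L\le e_j/k.$$

The log-likelihood is 1-Lipschitz in each of a record's at most $k$ logits. By Jensen's inequality, the step patients jointly contribute at least $\prod_ne^{-e_{j(n)}}P_{f^{j(n)}}(D_n)$, where $j(n)$ is patient $n$'s step. Summing over assignments proves Eq. 7.

**Part 3: Average over precedents.** The left side of Eq. 7 does not involve the $f^j$. We may therefore take logarithms and average over $f^j$ drawn independently from $G$, and independently of the records.

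By (ii), $\mathbb E\sum_j\psi(f^j)\le Jm\le\varepsilon N$ and $\mathbb Ee_j\le4kL\eta=\varepsilon$. The regret per patient is thus at most

$$\varepsilon+\mathbb E\int P_G\log\frac{P_G}{e^{-\varepsilon}\widetilde P+\frac\varepsilon4P_\pi}.$$

Split $P_G=\min(P_G,\widehat P)+R$, with $\widehat P$ and $R$ as in Lem. 1. By the log-sum inequality and $\widetilde P\le\widehat P$, the integral is at most

$$\varepsilon+\int\widehat P\log\frac{\widehat P}{\widetilde P}+\int R\Big(\log\frac R{P_\pi}+a\Big),\qquad a:=\log\frac4\varepsilon.$$

A second use of the log-sum inequality bounds the middle term by $\frac1J\sum_je_j$, whose mean is at most $\varepsilon$.

For the last term, apply Lem. 1 with $Q=P_\pi$ and $\delta=\varepsilon^2/(m+4)$. Since $P_\pi\ge e^{-\psi(f)-k\eta}P_f$, convexity gives $\mathrm{KL}(P_G\|P_\pi)\le m+1$. Also $2+a\le4/\varepsilon$. The error term in Lem. 1 is therefore at most $\varepsilon$. Finally,

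$$s\ge s-a\ge\log\frac{N\varepsilon^6}{8m(m+4)^2}\ge s_N.$$

This proves Eq. 2. Hypothesis (ii) entered only through upper bounds that are affine in $G$, so the argument also applies after averaging over a random $G$.

**Part 4: Optimality.** If $\mathbb EG=\pi$, then $f\sim\pi$ marginally and $\ell=\imath_\pi$. So (a) gives the upper bound in (b).

For the lower bound, note that $\mathbb E\imath_\pi\le m+1$. Repeat the argument of Apx. B.2 with $\lceil N(m+1)/\varepsilon\rceil\le Ne^{w'}$ atoms drawn from $\pi$. Their empirical law is a random population with mean $\pi$. ∎

### D.2 Proof for Linear Risk Functions

*Proof of Cor. 1.* Here $\pi$ is the standard Gaussian law on $\theta$, whose density is bounded below on $\{\|\theta\|\le L+1\}$. Constants may depend on $d$, $b$, $L$ and the survey law.

**Upper bound.** Fix $\|\theta\|\le L$, and let $u$ be uniform on the ball of radius $k^{-1/2}$. The Hessian of the log-likelihood has norm at most $k/4$, and $\mathbb Eu=0$. By Jensen's inequality and Taylor's theorem, for every record,

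$$P_\pi\ge c\,k^{-d/2}\,\mathbb E_uP_{\theta+u}\ge c\,e^{-1/8}k^{-d/2}P_\theta.$$

So $\ell\le\frac d2\log k+O(1)$ always, and $\mathcal C$ obeys the same bound.

With $\varepsilon=1$, we have $\psi(f)\le d\log k+O(1)=:m$ on $\mathcal F$. For $N\ge m$, Eq. 2 gives the stated upper bound for the LSGP. For $N<m$, use $r(N)\le\mathcal C$ and $\log N=O(\log\log k)$.

**Lower bound.** On the parameter ball, the map $\theta\mapsto\mathbb E[x\,\mathrm{sigmoid}(b+\theta^\top x)]$ has a symmetric Jacobian bounded below by a positive multiple of $\mathbb E[xx^\top]$. Its inverse is therefore Lipschitz. Choosing the parameter whose image is nearest to $k^{-1}\sum_tx_ty_t$ gives an estimator with $\mathbb E\|\hat\theta-\theta\|^2=O(1/k)$.

Take $\theta$ uniform on the ball, and write $\mathsf h$ for differential entropy. The Gaussian maximum-entropy bound gives

$$\mathcal C\ge I(\theta;D)\ge\mathsf h(\theta)-\mathsf h(\theta-\hat\theta)\ge\tfrac d2\log k-O(1).$$

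Thm. 1(a) with $\varepsilon=1$ gives $r(N)\ge(\mathcal C-\log N)_+-\log(\mathcal C+2)-2$, which completes the proof. ∎
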